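\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,bm}
\usepackage[title]{appendix}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\op}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathrm{Id}}

\title{Localizing and Counting Biclusters at the Spectral Threshold,\\ Whatever the Rest of the Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bicluster is a homogeneous submatrix of a relational data matrix. Watanabe and Suzuki gave a test on the number of biclusters that needs no regular grid. It presupposes a consistent localization algorithm, and they pointed out that none was available when biclusters share rows and columns. In this study, we obtain such an algorithm from a more general theorem. In an $n\times p$ matrix with independent entries, noise level $\sigma$ and \emph{arbitrary} means, every $r\times c$ submatrix that exceeds the rest of its own rows and columns by $\Delta\le\sigma$ can be found exactly in polynomial time, as a member of a list of submatrices with no rows or columns in common, once $\Delta/\sigma$ exceeds a constant multiple of $\sqrt{(n+p)/(rc)}+\sqrt{\log(n+p)/\min\{r,c\}}$. This is the threshold for a single submatrix in pure noise, with no additional logarithm. At the same threshold we recover a general disjoint bicluster structure together with the number of biclusters, which may be proportional to the matrix size. We also give one estimator that is accurate on all large order-preserving biclusters simultaneously, however they overlap. The main tool is a rule that forecasts each entry before reading it and keeps two residual matrices small in operator norm.
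\end{abstract}

\section{Introduction}

Purchase records, word counts and gene expression levels are all stored as matrices $A\in\mathbb{R}^{n\times p}$ that relate two kinds of objects. Such a matrix is often summarized by its \textit{biclusters}, the submatrices on which it behaves homogeneously. In applications these are local: a gene can take part in several biclusters, each with different partners and under different conditions \cite{Shabalin2009}.

Two basic tasks are to find the biclusters (\textit{localization}) and to determine their number $K$. A family of submatrices is \textit{disjoint} if no two members share an entry, and \textit{bi-disjoint} if no two share a row or a column. We write $m=n+p$ and first review what is known.

\paragraph{Tests on the number of biclusters.}
For block structures on a regular grid, $K$ can be tested through the largest singular value of a standardized residual matrix \cite{Lei2016,WS-LBM}. Watanabe and Suzuki \cite{WS} extended the Tracy--Widom limit of this statistic to general disjoint structures with $K=O(m^{1/42-\epsilon})$. Their theorem assumes an algorithm that recovers the structure exactly with probability tending to one. They left its construction open and used simulated annealing in their experiments. They also named order-preserving biclusters \cite{Bendor2002} as a case outside their theory.

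\paragraph{Consistent localization.}
For one $r\times c$ submatrix with mean $\Delta$ in centered noise of level $\sigma$, spectral and convex methods achieve exact localization when
\begin{align}
\label{eq:threshold}
\frac{\Delta}{\sigma}\ \ge\ C\left(\sqrt{\frac{m}{rc}}+\sqrt{\frac{\log m}{\min\{r,c\}}}\right)
\end{align}
for a constant $C$ \cite{Cai2017,Chen2016}. We call (\ref{eq:threshold}) the \textit{spectral threshold}. For $n\asymp p$ and $\Delta\le\sigma$, the second term is needed by every method \cite{Butucea2015}. Reductions from planted clique \cite{Brennan2018,Cai2017} and low-degree lower bounds \cite{Schramm2022} indicate that no polynomial-time method improves the first term by a power of $m$. The positive results extend to bi-disjoint submatrices of comparable sizes \cite{Cai2017,Chen2016}, and there are guarantees for grids \cite{Flynn2020,Olanubi2026}. These do not cover the model of \cite{WS}: refining $K$ disjoint biclusters into a grid can produce $2^K$ classes of rows, some of them single rows.

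\paragraph{Semirandom models.}
Feige and Kilian \cite{Feige2001} asked for a planted clique to be found when the rest of an $n$-vertex graph is adversarial. A short list containing the clique can be computed for cliques of size about $n^{2/3}$ \cite{Charikar2017,McKenzie2020}, and for size $n^{1/2+\epsilon}$ in time $n^{O(1/\epsilon)}$ \cite{Buhai2023}. If the edges leaving the clique have probability exactly $1/2$, sizes of order $\sqrt n\log^2n$ \cite{Blasiok2024} and $\sqrt{n\log n}$ \cite{Guruswami2025} suffice. The adversary in these works may see the random edges, so it is stronger than ours. On the other hand, the results near $\sqrt n$ concern cliques rather than weak shifts of a mean, and they do not reach (\ref{eq:threshold}) even when the entries are independent.

\medskip
In this study, we show that when the entries are independent, the rest of the matrix costs only a constant factor. We prove three results, each with a polynomial-time algorithm.
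\begin{itemize}
\item For an \emph{arbitrary} mean matrix, every submatrix that stands out from its own rows and columns and satisfies (\ref{eq:threshold}) is localized exactly, within a bi-disjoint list (Theorem \ref{th:arbitrary}). The means need not be constant inside the submatrix or around it.
\item A disjoint bicluster structure and its number $K$ are recovered exactly when each bicluster satisfies (\ref{eq:threshold}), differs in mean from the background and from the biclusters with which it shares a row or column, and the background can be identified (Theorem \ref{th:disjoint}). There is no condition on $K$, on the relative sizes or on the arrangement. This supplies the algorithm assumed in \cite{WS} (Corollary \ref{cor:test}).
\item A single estimator of a bounded mean matrix is consistent on every order-preserving submatrix with $rc/m\to\infty$, with no assumption of disjointness or separation (Theorem \ref{th:overlap}).
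\end{itemize}

Since the mean matrix may have full rank, we do not work with its singular vectors. We read the entries one at a time and forecast whether each mean lies above a threshold. The forecasts come from combining the defensive forecasting of Vovk, Takemura and Shafer \cite{Vovk2005} with the barrier potential of Batson, Spielman and Srivastava \cite{Batson2012}. What they achieve is a form of multicalibration \cite{Hebert2018} with respect to all submatrices. Online matrix prediction \cite{Hazan2012} and reductions from multicalibration to online learning \cite{Farina2026} are closely related. The observation that drives the paper is that, on a submatrix whose means lie on one side of the threshold, the wrong forecasts form a \emph{nonnegative} matrix of small operator norm. This is so restrictive that two rows of the forecast matrix reveal almost all columns of a bicluster.

Section \ref{sec:setting} describes the model. Section \ref{sec:main} presents the algorithms and proves the theorems, with the proofs of four lemmas in the appendices. Section \ref{sec:discussion} examines the assumptions and limitations, and Section \ref{sec:conclusion} concludes.

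\section{Problem setting and statistical model for submatrix localization}
\label{sec:setting}

We observe $A=P+\xi\in\mathbb{R}^{n\times p}$, where $P$ is deterministic and $\xi$ is noise. A submatrix is a set $R=I\times J$ with $I\subseteq[n]$ and $J\subseteq[p]$. Its \textit{cross} is $(I\times J^{\mathrm c})\cup(I^{\mathrm c}\times J)$. The algorithms are given a noise level $\sigma$ and a contrast $0<\Delta\le\sigma$, and we put $\delta\equiv\Delta/(16\sigma)$. We call $R$ \textit{large} if
\begin{align}
\label{eq:large}
\delta^2|I||J|\ge C_0m\qquad\text{and}\qquad\delta^2\min\{|I|,|J|\}\ge C_0\log m,
\end{align}
where $C_0$ is a sufficiently large absolute constant. Up to constants, this is (\ref{eq:threshold}). We call $R$ \textit{elevated at} $\tau\in\mathbb{R}$ if $P_{ij}\ge\tau+\Delta/4$ on $R$ and $P_{ij}\le\tau-\Delta/4$ on its cross. Nothing is required on $I^{\mathrm c}\times J^{\mathrm c}$.

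Throughout, $m$ exceeds an absolute constant. We also take $\Delta\ge\sigma m^{-1/2}$, since otherwise no submatrix is large.

\paragraph{Notations.}
We write $\op{\cdot}$ and $\|\cdot\|_*$ for the operator and nuclear norms, $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\circ$ for the entrywise product. A scalar added to a matrix is added to every entry, and $\Id$ is the identity matrix. The restriction of $X$ to $R$ is $X_R$, and $\bm 1_\Omega$ is the indicator matrix of a set $\Omega$ of entries. For a submatrix, $\|\bm 1_R\|_*=\sqrt{|R|}$. The letter $C$ denotes absolute constants. Running time is counted in arithmetic operations.

\paragraph{Assumptions.}
Assumption (i) is in force throughout. Assumptions (ii)--(iv) are needed only for Theorem \ref{th:disjoint}.
\begin{enumerate}
\item[(i)] The $\xi_{ij}$ are independent. Each one either has mean zero and satisfies $|\xi_{ij}|\le\sigma$, or is symmetric and satisfies $\Pr(|\xi_{ij}|\le\sigma)\ge1/2$. Their laws are unknown and may differ. This includes Bernoulli and Gaussian data; Poisson data are covered by Corollary \ref{cor:test}.
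\item[(ii)] There are disjoint large submatrices $R_1,\dots,R_K$, with $K\ge0$ unknown, such that $P=b_k$ on $R_k$ and $P=b_0$ on the remaining entries, the \textit{background}. All $|b_k|\le\sigma m^2$.
\item[(iii)] We have $|b_k-b_0|\ge\Delta$ for $k\ge1$, and $|b_k-b_l|\ge\Delta$ whenever $R_k\ne R_l$ share a row or a column.
\item[(iv)] Either a number $\beta$ with $|\beta-b_0|\le\Delta/4$ is given, or the background contains at least two thirds of the entries.
\end{enumerate}

For a threshold $\tau$, define the clipped matrix and its mean by
\begin{align*}
X^\tau_{ij}\equiv\psi(A_{ij}-\tau),\qquad \bar X^\tau\equiv\mathbb{E}[X^\tau],\qquad \psi(x)\equiv\max\{-1,\min\{1,x/(2\sigma)\}\}.
\end{align*}
By (i), $\mathbb{E}[\psi(\xi_{ij})]=0$. For $\mu\ge0$, the difference $\psi(\mu+\xi_{ij})-\psi(\xi_{ij})$ is nonnegative, and it is at least $\min\{\mu/\sigma,1\}/2$ when $|\xi_{ij}|\le\sigma$. The case $\mu\le0$ is symmetric. Hence
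\begin{align}
\label{eq:clip}
\operatorname{sign}\bar X^\tau_{ij}=\operatorname{sign}(P_{ij}-\tau),\qquad |\bar X^\tau_{ij}|\ge\tfrac14\min\{|P_{ij}-\tau|/\sigma,1\}.
\end{align}

\section{Algorithms for localizing and counting biclusters}
\label{sec:main}

We assign each position $(i,j)$ to one of four \textit{folds}, uniformly and independently of everything else. The same folds are used in all calls of the algorithms. Let $W^{(f)}$ be the indicator matrix of fold $f$. The first two algorithms take a matrix $X\in[-1,1]^{n\times p}$ as input.

\paragraph{Algorithm 1 (forecasting).}
We fill in $n\times p$ matrices $S,U^1,U^2,N^1,N^2$ row by row. At the start of row $i$, for $a=1,2$, let $\Gamma_a\in\mathbb{R}^{p\times p}$ be the sum of $\bm z\bm z^\top$ over the first $i-1$ rows $\bm z$ of $N^a$, and put
\begin{align*}
G_a\equiv\big(16(p+i)\Id-\Gamma_a\big)^{-1},\qquad L_a\equiv G_a+\frac{G_a^2}{16\Tr G_a^2}.
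\end{align*}
For $j=1,\dots,p$, compute $\alpha_a\equiv\sum_{j'<j}(L_a)_{jj'}N^a_{ij'}$ and set, with $0/0=0$,
\begin{align}
\label{eq:rule}
(S_{ij},U^1_{ij},U^2_{ij})\equiv
\begin{cases}
(1,1,0)&\text{if }\alpha_1>0,\\
(0,0,1)&\text{if }\alpha_1\le0<\alpha_2,\\
\big(\alpha_2/(\alpha_1+\alpha_2),0,0\big)&\text{if }\alpha_1,\alpha_2\le0.
\end{cases}
\end{align}
Only then read the entry, and set
\begin{align*}
N^1_{ij}\equiv W^{(1)}_{ij}\big(S_{ij}X_{ij}-U^1_{ij}\big),\qquad N^2_{ij}\equiv-W^{(1)}_{ij}\big((1-S_{ij})X_{ij}+U^2_{ij}\big).
\end{align*}
The number $S_{ij}\in[0,1]$ is the forecast that $X_{ij}$ has positive mean, and $U^1,U^2$ are nonnegative slack variables.

\paragraph{Algorithm 2 (localization).}
Run Algorithm 1 and put
\begin{align*}
E\equiv\frac4\delta W^{(2)}\circ\big(S\circ(X+\delta)-U^1\big)-1,\qquad \phi(u)\equiv\max\{0,\min\{1,1+2u\}\}.
\end{align*}
Carry out steps 1--3 for every $(i_1,i_2,j_1,j_2)\in[n]^2\times[p]^2$, and then step 4.
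\begin{enumerate}
\item \textit{Seed.} Let $I'=\{i:S_{ij_1},S_{ij_2}\ge1/2\}$ and $J'=\{j:S_{i_1j},S_{i_2j}\ge1/2\}$. Skip the quadruple if either set is empty.
\item \textit{Reweight.} With $E'=E_{I'\times J'}$ and $\phi$ acting coordinatewise, iterate the map
\begin{align*}
F(\bm x,\bm y)\equiv\Big(\phi\big(E'\bm y/|J'|\big),\ \phi\big(E'^\top\bm x/|I'|\big)\Big)
\end{align*}
on $[0,1]^{I'}\times[0,1]^{J'}$ for $m$ steps, starting from zero. Extend the result $(\bm x,\bm y)$ by zeros to all rows and columns.
\item \textit{Classify.} Record the \textit{candidate}
\begin{align*}
\Big\{i\in[n]:\sum_jy_jW^{(3)}_{ij}X_{ij}>0\Big\}\times\Big\{j\in[p]:\sum_ix_iW^{(3)}_{ij}X_{ij}>0\Big\}.
\end{align*}
\item \textit{Prune.} Call $I\times J$ \textit{balanced} if folds 3 and 4 each contain at least a fifth of $\{i\}\times J$ and of $I\times\{j\}$, for all $i\in[n]$ and $j\in[p]$. Retain the candidates that are large and balanced. For each ordered pair $R=I\times J$, $\tilde R=\tilde I\times\tilde J$ of distinct retained candidates, consider the two sets
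\begin{align}
\label{eq:conflict}
(I\cap\tilde I)\times(J\setminus\tilde J),\qquad (I\setminus\tilde I)\times(J\cap\tilde J).
\end{align}
For each of them that has at least $t\equiv50\delta^{-2}\log m$ entries in fold 4, sum $X$ over those entries. Mark $\tilde R$ if the sum is positive, and mark $R$ otherwise. Output the retained candidates that are never marked.
\end{enumerate}
Step 2 is needed when $\delta$ is small. A seed may contain a small constant fraction of wrong rows, and their arbitrary entries could outweigh a signal of size $\delta$ in step 3.

\begin{theorem}[Arbitrary mean matrix]
\label{th:arbitrary}
Let $P\in\mathbb{R}^{n\times p}$ and $\tau\in\mathbb{R}$ be arbitrary, and assume (i). With probability at least $1-m^{-10}$, Algorithm 2 applied to $X^\tau$ outputs a bi-disjoint family that contains every large submatrix elevated at $\tau$. The running time is polynomial in $m$.
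\end{theorem}

In particular, at most $n/r$ members of the output have $r$ or more rows, which is the best possible bound. If $\min_RP$ exceeds the maximum of $P$ on the cross of $R$ by $\Delta$, then $R$ is elevated at some multiple of $\Delta/2$. So $\tau$ need not be known when $P/\sigma$ is polynomially bounded: one can try all these multiples.

\begin{proof}
The running time is clear from the description. We prove the rest for any $X\in[-1,1]^{n\times p}$ whose entries are independent of each other and of the folds. Let $\bar X=\mathbb{E}[X]$, and call $R$ \textit{$\delta$-elevated} if $\bar X\ge\delta$ on $R$ and $\bar X\le-\delta$ on its cross. By (\ref{eq:clip}), a submatrix elevated at $\tau$ is $\delta$-elevated for $X^\tau$. The first lemma is deterministic.

\begin{lemma}
\label{lm:forecast}
For every input, Algorithm 1 is well defined and $\op{N^1},\op{N^2}\le4\sqrt m$.
\end{lemma}
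\begin{proof}
See Appendix \ref{ap:forecast}.
\end{proof}

Because each forecast precedes its entry, we can pass from $X$ to $\bar X$. Put $\Lambda\equiv200\sqrt m$, and let $\mathcal N$ be the event that the four matrices
\begin{align}
\label{eq:N}
S\circ\bar X-U^1,\qquad(1-S)\circ\bar X+U^2,\qquad\delta(E+1-S),\qquad W^{(4)}-\tfrac14
\end{align}
all have operator norm at most $\Lambda$.

\begin{lemma}
\label{lm:mistakes}
We have $\Pr(\mathcal N)\ge1-4e^{-2m}$. On $\mathcal N$, for all $\eta>0$ and all entrywise nonnegative matrices $V$,
\begin{align*}
\langle V,S\rangle&\le\Lambda\|V\|_*/\eta\quad\text{if }\bar X\le-\eta\text{ on the support of }V,\\
\langle V,1-S\rangle&\le\Lambda\|V\|_*/\eta\quad\text{if }\bar X\ge\eta\text{ on the support of }V.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix \ref{ap:mistakes}.
\end{proof}

Let $\mathcal F$ be the $\sigma$-field generated by the folds and by the data in fold 1. We state the next two lemmas conditionally on $\mathcal F$ for later use.

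\begin{lemma}
\label{lm:candidate}
Fix a large $\delta$-elevated submatrix $R$. On the event that $R$ is balanced,
\begin{align*}
\Pr(\mathcal N\text{ holds and }R\text{ is not a candidate}\mid\mathcal F)\le m^{-12}.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix \ref{ap:candidate}.
\end{proof}

\begin{lemma}
\label{lm:prune}
On $\mathcal N$, the output of Algorithm 2 is bi-disjoint. For a fixed $\delta$-elevated submatrix $R$, we have $\Pr(R\text{ is marked}\mid\mathcal F)\le m^{-12}$.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:prune}.
\end{proof}

By Hoeffding's inequality and (\ref{eq:large}), a fixed large submatrix fails to be balanced with probability at most
\begin{align}
\label{eq:balanced}
2m\exp(-\min\{|I|,|J|\}/200)\le m^{-12}.
\end{align}
Any row of a $\delta$-elevated submatrix determines its columns through the signs of $\bar X$, and any column determines its rows. There are therefore at most $n$ large $\delta$-elevated submatrices. The total failure probability is at most $4e^{-2m}+3nm^{-12}\le m^{-10}$.
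\end{proof}

In a disjoint structure, a bicluster may have both higher and lower neighbors, so it need not be elevated. It becomes elevated once its higher neighbors have been removed. We therefore peel the biclusters in order of their means; peeling in order of size was used for graph clustering in \cite{Ailon2015}. Let $X^{\tau,D}$ be $X^\tau$ with the entries in a set $D$ replaced by $-1$.

\paragraph{Algorithm 3 (peeling).}
If $\beta$ is not given, run Algorithm 1 on $X^\tau$ for all multiples $\tau$ of $\Delta/8$ with $|\tau|\le\sigma m^2+\Delta$. Let $\beta$ be the largest of them for which the entries of $S$ have average at least $1/2$, or zero if there is none.

Start with $D=\emptyset$. For $\tau=\beta+s\Delta/4$, $s=m^3,m^3-1,\dots,0$, run Algorithm 2 on $X^{\tau,D}$ and \textit{accept} each member $R$ of its output that satisfies
\begin{align}
\label{eq:accept}
\big\langle\bm 1_R,\ W^{(1)}\circ X^{\tau+\Delta/4,D}\big\rangle\ge\delta|R|/8.
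\end{align}
Add the entries of the accepted submatrices to $D$ before moving to the next $\tau$. Then repeat this pass from $D=\emptyset$ with $(-A,-\beta)$ in place of $(A,\beta)$. Output all accepted submatrices and their number $\hat K$.

\begin{theorem}[Disjoint bicluster structure]
\label{th:disjoint}
Assume (i)--(iv). Algorithm 3 runs in time polynomial in $m$, and with probability at least $1-m^{-7}$ it outputs exactly $\{R_1,\dots,R_K\}$. In particular, the test that rejects $K=K_0$ in favor of $K>K_0$ when $\hat K>K_0$ has both error probabilities at most $m^{-7}$.
\end{theorem}

For $n\asymp p$ and constant $\Delta/\sigma$, the theorem allows biclusters with sides of order $\sqrt m$, and hence $K$ of order $m$.

\begin{proof}
First let $\beta$ be a fixed number with $|\beta-b_0|\le\Delta/4$. We show that the first pass accepts exactly the biclusters with $b_k>b_0$. The second pass then finds the others by symmetry.

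Since $D$ depends on the data, we compare the algorithm with an \textit{ideal run}, which at each step adds to $D$ all true biclusters that satisfy (\ref{eq:accept}). In the ideal run, $D$ is $\mathcal F$-measurable and is a union of true biclusters. By (\ref{eq:large}) and disjointness, $K\le m$, so there are at most $2^m$ such unions. Consider the following events.
\begin{itemize}
\item[(a)] For every step $\tau$ and every union $D$ of true biclusters, $\mathcal N$ holds for $X^{\tau,D}$, and
$\op{W^{(1)}\circ X^{\tau+\Delta/4,D}-\frac14\bar X^{\tau+\Delta/4,D}}\le\Lambda$.
\item[(b)] Every true bicluster is balanced.
\item[(c)] At every step $(\tau,D)$ of the ideal run, the output of Algorithm 2 on $X^{\tau,D}$ contains every true bicluster that is $\delta$-elevated for $X^{\tau,D}$.
\end{itemize}
Here means are computed with $D$ held fixed. By Lemma \ref{lm:mistakes} and (\ref{eq:azuma}) in Appendix \ref{ap:mistakes}, (a) fails with probability at most $5(m^3+1)2^me^{-2m}$. By (\ref{eq:balanced}), (b) fails with probability at most $m^{-11}$. For (c), fix a step and a bicluster. The possible values of $D$ partition the sample space into events of $\mathcal F$, and on each of them we apply the conditional bounds of Lemmas \ref{lm:candidate} and \ref{lm:prune} for that value of $D$. Thus the probability that (a) and (b) hold and (c) fails is at most $2(m^3+1)m\cdot m^{-12}$. All three events hold with probability at least $1-3m^{-8}$, and we work on their intersection.

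We prove by induction that, before step $\tau$, the two runs have the same $D$ and
\begin{align}
\label{eq:invariant}
P_{ij}\le\tau+3\Delta/4\qquad\text{for all }(i,j)\notin D.
\end{align}
This holds at the first step, because $|b_k|\le\sigma m^2$ and $\Delta\ge\sigma m^{-1/2}$. Suppose it holds at $\tau$, and let $\mathcal B$ be the set of biclusters outside $D$ with $b_k>\tau+\Delta/4$. Take $R_k\in\mathcal B$ and an entry of its cross outside $D$. By (iii), the mean of this entry differs from $b_k$ by at least $\Delta$. By (\ref{eq:invariant}) it cannot be the higher of the two, so it is at most $b_k-\Delta\le\tau-\Delta/4$. Hence $R_k$ is $\delta$-elevated for $X^{\tau,D}$, and by (c) it is in the output.

By (a) and (\ref{eq:large}), every large $R$ satisfies
\begin{align}
\label{eq:uniform}
\Big|\big\langle\bm 1_R,\ W^{(1)}\circ X^{\tau+\Delta/4,D}-\tfrac14\bar X^{\tau+\Delta/4,D}\big\rangle\Big|\le\Lambda\sqrt{|R|}\le\delta|R|/16.
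\end{align}
So a large $R$ that satisfies (\ref{eq:accept}) contains an entry outside $D$ with $P_{ij}>\tau+\Delta/4$. Since $b_0\le\beta+\Delta/4\le\tau+\Delta/4$, this entry lies in a member of $\mathcal B$. If $R$ is in the output, it equals that member because the output is bi-disjoint. If $R$ is a true bicluster, it equals that member by disjointness. Both runs therefore accept exactly the members of $\mathcal B$ that satisfy (\ref{eq:accept}). By (\ref{eq:clip}) and (\ref{eq:uniform}), these include all members with $b_k\ge\tau+\Delta/2$. This gives (\ref{eq:invariant}) for the next step.

Every accepted bicluster has $b_k>b_0$. After the last step, every remaining bicluster has $b_k<\beta+\Delta/2<b_0+\Delta$, and so $b_k<b_0$ by (iii). This proves the claim about the first pass.

It remains to treat the case in which $\beta$ is estimated and the background $\Omega_0$ has at least $2np/3$ entries. We may suppose that $[n]\times[p]$ is large, since otherwise $K=0$ and nothing is output. A large $R$ has $\sqrt{|R|}\le\delta|R|/\sqrt{C_0m}$, so
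\begin{align*}
\|\bm 1_{\Omega_0}\|_*\le\sqrt{np}+\sum_{k=1}^K\sqrt{|R_k|}\le\frac{2\delta np}{\sqrt{C_0m}}.
\end{align*}
Apply Lemma \ref{lm:mistakes} with $\eta=\delta/2$ at all grid points; the failure probability is exponentially small. For $\tau\ge b_0+\Delta/8$ we get $\langle\bm 1_{\Omega_0},S\rangle\le800np/\sqrt{C_0}<np/6$, so the average of $S$ is below $1/2$. For $\tau\le b_0-\Delta/8$, the same bound for $1-S$ shows that the average is above $1/2$. Thus $\beta$ is one of at most three grid points in $(b_0-\Delta/4,b_0+\Delta/8)$. A union bound over these points and the two passes finishes the proof.
\end{proof}

We next turn to the model of \cite{WS}. There $n\asymp p$, the biclusters are disjoint, and the entries are independent and identically distributed within each bicluster and within the background. The group means are $O(K)$ and differ by at least a constant $C^{\bm b}$. The standard deviations are at most a constant $s_{\max}$, and the standardized entries satisfy $\Pr(|Z_{ij}|>x)\le\vartheta^{-1}e^{-x^\vartheta}$ for $x>1$. We take these three constants as given.

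\begin{corollary}
\label{cor:test}
In the model of \cite{WS}, suppose that $\min_k|R_k|\ge m^{1+\epsilon}$ for some $\epsilon>0$, and that either $b_0$ is known or the background contains at least two thirds of the entries. Then Algorithm 3, with $\Delta=C^{\bm b}/2$ and $\sigma=2s_{\max}(10\log m)^{1/\vartheta}$, recovers the bicluster structure with probability tending to one.
\end{corollary}
\begin{proof}
The event that all $|Z_{ij}|\le(10\log m)^{1/\vartheta}$ has probability $1-O(m^{-8})$. Conditionally on it, the entries remain independent and identically distributed within groups. The group means move by $o(1)$, by the Cauchy--Schwarz inequality, and each entry is within $\sigma$ of its new mean. Both sides of each bicluster are at least $m^\epsilon$ and $1/\delta$ is polylogarithmic, so the biclusters are large. Theorem \ref{th:disjoint} applies.
\end{proof}

This is the consistency assumption (v) of \cite{WS}, on which their Tracy--Widom limit rests. Their theorem for the alternative requires $\min_k|R_k|=\Omega(m^{3/2})$, so our size condition holds whenever both of their theorems apply.

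Finally, we allow biclusters to overlap and to have equal means. Their positions then need not be identifiable, but their means can still be estimated. Following \cite{Bendor2002}, call $I\times J$ \textit{order-preserving} if $J$ can be ordered so that every row of $P_{I\times J}$ is nondecreasing. This includes constant, additive and positive multiplicative patterns. Let $S^\tau$ be the forecast matrix of Algorithm 1 on $X^\tau$, and define
\begin{align*}
\hat P\equiv-\sigma+\frac\sigma m\sum_{s=1}^{2m}S^{\tau_s},\qquad\tau_s\equiv-\sigma+\frac{s\sigma}m.
\end{align*}

\begin{theorem}[Overlapping and order-preserving biclusters]
\label{th:overlap}
Let $P\in[-\sigma,\sigma]^{n\times p}$ be arbitrary, and assume (i). With probability at least $1-e^{-m}$, simultaneously for all submatrices $R$ with $\kappa\equiv\sqrt{m/|R|}\le1/2$,
\begin{align*}
\frac1{|R|}\sum_{(i,j)\in R}|\hat P_{ij}-P_{ij}|\le
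\begin{cases}
C\sigma\,\kappa\log(1/\kappa)&\text{if $P$ is constant on $R$},\\
C\sigma\sqrt{\kappa\log(1/\kappa)}&\text{if $R$ is order-preserving}.
\end{cases}
\end{align*}
\end{theorem}
\begin{proof}
Rescale so that $\sigma=1$, and note that $\kappa\ge1/m$. Let $e^\tau_{ij}=1-S^\tau_{ij}$ if $\tau\le P_{ij}$, and $e^\tau_{ij}=S^\tau_{ij}$ otherwise. Then
\begin{align}
\label{eq:layers}
|\hat P_{ij}-P_{ij}|\le\frac1m+\frac1m\sum_{s=1}^{2m}e^{\tau_s}_{ij}.
\end{align}
By Lemma \ref{lm:mistakes} and (\ref{eq:clip}), the following holds with probability at least $1-8me^{-2m}$. For every $\tau=\tau_s$, every $0<\eta\le2$, and every set $\Omega$ contained in $\{P\le\tau-\eta\}$ or in $\{P\ge\tau+\eta\}$,
\begin{align}
\label{eq:level}
\langle\bm 1_\Omega,e^\tau\rangle\le8\Lambda\|\bm 1_\Omega\|_*/\eta.
\end{align}
If $P=b$ on $R$, the average of $e^\tau$ over $R$ is thus at most $\min\{1,C\kappa/|\tau-b|\}$. Summing in (\ref{eq:layers}) gives the first bound.

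Now let $R=I\times J$ be order-preserving, and put $d=\lceil\log_2(1/\kappa)\rceil$ and $\eta=\sqrt{d\kappa}\le1$. The set $R\cap\{P\le\tau-\eta\}$ meets each row in an initial segment of $J$. The binary expansion of its length splits the segment into dyadic intervals, at most one of each length. Keep only the intervals whose length is among the $d$ largest powers of two not exceeding $|J|$. This discards at most $2^{1-d}|R|$ entries in total.

For one fixed length, group the rows according to the interval they use. This gives a bi-disjoint family of submatrices of $R$, so by the Cauchy--Schwarz inequality the indicator of their union has nuclear norm at most $\sqrt{|R|}$. The indicator of all kept entries therefore has nuclear norm at most $d\sqrt{|R|}$. Reversing the order of $J$ gives the same conclusion for $R\cap\{P\ge\tau+\eta\}$.

We apply (\ref{eq:level}) to the kept entries and use $e^\tau\le1$ elsewhere. For each entry, at most $2\eta m+1$ thresholds lie within $\eta$ of $P_{ij}$. By (\ref{eq:layers}), the average error on $R$ is at most $C(d\kappa/\eta+2^{-d}+\eta+1/m)$, which gives the second bound.
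\end{proof}

\section{Discussion}
\label{sec:discussion}

Neither of the structural assumptions (iii) and (iv) can simply be dropped from Theorem \ref{th:disjoint}. If neighboring biclusters may have equal means, then the smallest $K$ that represents a noiseless binary matrix with $b_0=0$ is its biclique partition number, which is NP-hard to compute \cite{Jiang1993}. Repeating each row and column polynomially many times preserves this number and makes the biclusters large.

As for (iv), let $n=p$ and $h=\lceil n/2\rceil$. The squares $\{1,\dots,h\}^2$ and $\{h,\dots,n\}^2$ share one entry, and the rest of the matrix consists of two submatrices. Give the squares the means $0$ and $\Delta$, and the other two submatrices the means $2\Delta$ and $3\Delta$. Either square can be a bicluster, with the remainder of the other as background. The two structures satisfy (ii) and (iii) for large $n$, and their mean matrices differ in a single entry. Under Gaussian noise, no procedure distinguishes them consistently. Some information about the background is thus necessary for the consistency assumed in \cite{WS}.

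Missing entries, another issue raised in \cite{WS}, require little change. Suppose that entries are observed independently of each other and of $A$, each with probability at least $\rho$, and set $X^\tau_{ij}=0$ when an entry is missing. Then (\ref{eq:clip}) holds with an extra factor $\rho$. The proofs use only this inequality, boundedness and independence, so Theorems \ref{th:arbitrary} and \ref{th:disjoint} hold with $\delta=\rho\Delta/(16\sigma)$. We do not claim that this dependence is optimal as $\rho\to0$.

There are several limitations. The list in Theorem \ref{th:arbitrary} may contain submatrices that are not elevated; this is unavoidable, since a change in one entry of $P$ can destroy that property. Independence is essential to Lemma \ref{lm:mistakes}, so we do not treat the adaptive adversary of \cite{Feige2001}. The null theorem of \cite{WS} permits sides as small as $m^{8/21}$, which lies below our threshold and in the range where efficient localization is believed impossible. Lastly, this study is theoretical. Algorithm 1 takes $O(np^3)$ operations, but we have not optimized the constants or the enumeration in Algorithm 2, and we report no experiments.

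\section{Conclusion}
\label{sec:conclusion}

We showed that, in a matrix with independent entries, a submatrix that stands out from its rows and columns can be localized at the same signal strength as in pure noise, up to a constant. As a consequence, general disjoint bicluster structures and their number can be recovered in polynomial time at the spectral threshold, which provides the localization step of the test in \cite{WS}. The same forecasts estimate the means on all large overlapping and order-preserving biclusters at once.

\begin{appendices}

\section{Proof of Lemma \ref{lm:forecast}}
\label{ap:forecast}

We show by induction that at the start of row $i$, with $u=16(p+i-1)$ and $a=1,2$,
\begin{align}
\label{eq:barrier}
\Gamma_a\prec u\Id,\qquad\Tr(u\Id-\Gamma_a)^{-1}\le1/16.
\end{align}
This holds for $i=1$, where $\Gamma_a=0$. Assume it for $i$. Then $G_a$ and $L_a$ are positive definite, and $\Tr L_a=\Tr G_a+1/16\le1/8$.

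The rule (\ref{eq:rule}) ensures that, whatever the entry and its fold,
\begin{align*}
\alpha_1N^1_{ij}+\alpha_2N^2_{ij}\le0.
\end{align*}
In the first case, $N^1_{ij}=W^{(1)}_{ij}(X_{ij}-1)\le0$ and $N^2_{ij}=0$. In the second, $N^1_{ij}=0$ and $N^2_{ij}=-W^{(1)}_{ij}(X_{ij}+1)\le0$. In the third, the sum equals $W^{(1)}_{ij}X_{ij}[\alpha_1S_{ij}-\alpha_2(1-S_{ij})]=0$.

Let $\bm z_a$ be the completed $i$th row of $N^a$. The off-diagonal terms of $\sum_a\bm z_a^\top L_a\bm z_a$ add up to twice the sum of these nonpositive quantities over $j$. Since $|N^a_{ij}|\le2$,
\begin{align*}
\sum_{a=1}^2\bm z_a^\top L_a\bm z_a\le4(\Tr L_1+\Tr L_2)\le1.
\end{align*}
Both terms on the left are nonnegative, so each is at most one.

The rest is the upper barrier step of \cite{Batson2012}. Drop the index $a$. From $\bm z^\top L\bm z\le1$ we obtain $\bm z^\top G\bm z<1$, and hence $\Gamma+\bm z\bm z^\top\prec(u+16)\Id$. We also obtain $\bm z^\top G^2\bm z\le16(1-\bm z^\top G\bm z)\Tr G^2$. The Sherman--Morrison formula then gives
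\begin{align*}
\Tr\big((u+16)\Id-\Gamma-\bm z\bm z^\top\big)^{-1}=\Tr G+\frac{\bm z^\top G^2\bm z}{1-\bm z^\top G\bm z}\le\Tr G+16\Tr G^2\le\Tr(u\Id-\Gamma)^{-1}.
\end{align*}
The last step uses $(v+16)^{-1}+16(v+16)^{-2}\le v^{-1}$ for $v>0$. This proves (\ref{eq:barrier}) for $i+1$. After the last row we have $(N^a)^\top N^a\prec16m\Id$. \qed

\section{Proof of Lemma \ref{lm:mistakes}}
\label{ap:mistakes}

Suppose that the entries of an $n\times p$ matrix $Y$, read row by row, are martingale differences bounded by $12$ in absolute value. For fixed unit vectors $\bm u,\bm v$ we have $\sum_{ij}u_i^2v_j^2=1$, so Azuma's inequality gives $\Pr(\bm u^\top Y\bm v>36\sqrt m)\le e^{-9m/2}$. The two unit spheres have $1/4$-nets of sizes at most $9^n$ and $9^p$, and $\op Y$ is at most twice the maximum over these nets. Therefore
\begin{align}
\label{eq:azuma}
\Pr\big(\op Y>72\sqrt m\big)\le9^me^{-9m/2}\le e^{-2m}.
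\end{align}

Reveal the value and the fold of each entry together, row by row. The numbers $S_{ij},U^1_{ij},U^2_{ij}$ are determined by the earlier entries. Hence the matrices
\begin{align*}
4N^1,\qquad-4N^2,\qquad\delta(E+1),\qquad W^{(4)}
\end{align*}
have, entry by entry, the conditional means
\begin{align*}
S\circ\bar X-U^1,\qquad(1-S)\circ\bar X+U^2,\qquad S\circ\bar X-U^1+\delta S,\qquad\tfrac14.
\end{align*}
In each case the difference is bounded by $12$, so (\ref{eq:azuma}) applies. Together with Lemma \ref{lm:forecast}, it bounds the norms of the four matrices in (\ref{eq:N}) by $88\sqrt m$, $88\sqrt m$, $160\sqrt m$ and $72\sqrt m$, with probability at least $1-4e^{-2m}$.

Where $\bar X_{ij}\le-\eta$, we have $\eta S_{ij}\le U^1_{ij}-S_{ij}\bar X_{ij}$. So for $V\ge0$ supported on such entries, on $\mathcal N$,
\begin{align*}
\eta\langle V,S\rangle\le\langle V,U^1-S\circ\bar X\rangle\le\Lambda\|V\|_*.
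\end{align*}
Where $\bar X_{ij}\ge\eta$, we have $\eta(1-S_{ij})\le(1-S_{ij})\bar X_{ij}+U^2_{ij}$, which gives the second inequality in the same way. \qed

\section{Proof of Lemma \ref{lm:candidate}}
\label{ap:candidate}

Write $R=I\times J$, $r=|I|$, $c=|J|$ and $\gamma\equiv\Lambda/(\delta\sqrt{rc})$. By (\ref{eq:large}), $\gamma\le200/\sqrt{C_0}$, so $\gamma$ is as small as we wish.

\paragraph{Seed.}
The operator norm of a nonnegative matrix is attained at nonnegative unit vectors $\bm u,\bm v$. Taking $V=\bm u\bm v^\top$ in Lemma \ref{lm:mistakes}, we find that on $\mathcal N$,
\begin{align}
\label{eq:three}
\op{S_{I\times J^{\mathrm c}}},\quad\op{S_{I^{\mathrm c}\times J}},\quad\op{(1-S)_{I\times J}}\ \le\ \gamma\sqrt{rc}.
\end{align}
The set $J'$ defined by $i_1,i_2$ satisfies
\begin{align*}
|J'\triangle J|\le4\sum_{j\notin J}S_{i_1j}S_{i_2j}+2\sum_{j\in J}(2-S_{i_1j}-S_{i_2j}).
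\end{align*}
By (\ref{eq:three}), the average of the right side over $(i_1,i_2)\in I^2$ is
\begin{align*}
\frac4{r^2}\sum_{j\notin J}\Big(\sum_{i\in I}S_{ij}\Big)^2+\frac4r\langle\bm 1_R,1-S\rangle\le4\gamma^2c+4\gamma c\le8\gamma c.
\end{align*}
The same argument applies to $I'$. So on $\mathcal N$ some quadruple gives
\begin{align}
\label{eq:seed}
|I'\triangle I|\le8\gamma r,\qquad|J'\triangle J|\le8\gamma c.
\end{align}
Whenever such a quadruple exists, we take the first one. This choice is $\mathcal F$-measurable. Put $r'=|I'|$, $c'=|J'|$, $I_0=I'\cap I$ and $J_0=J'\cap J$.

\paragraph{Reweighting.}
Write $E=(E+1-S)-(1-S)$, and bound the part of $(1-S)_{I'\times J'}$ outside $I_0\times J_0$ by its Frobenius norm. On $\mathcal N$, (\ref{eq:three}) and (\ref{eq:seed}) give
\begin{align}
\label{eq:Enorm}
\op{E'}\le2\gamma\sqrt{rc}+\sqrt{8\gamma(rc'+r'c)}\le\sqrt{r'c'}/400.
\end{align}
Since $\phi$ is $2$-Lipschitz, $F$ is then a contraction with constant at most $1/2$ for the norm $\max\{\|\bm x\|_2/\sqrt{r'},\|\bm y\|_2/\sqrt{c'}\}$.

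We identify its fixed point by first restricting to the true support, as in the primal-dual witness method \cite{Wainwright2009}. Let $F_0$ act on pairs supported on $I_0$ and $J_0$ by applying $F$ and then setting all other coordinates to zero. It involves only $E_{I_0\times J_0}$. Let $\mathcal G$ be generated by $\mathcal F$ and $X_R$. Let $\mathcal N_0$ be the event that a quadruple satisfying (\ref{eq:seed}) exists and that $\op{E_{I_0\times J_0}}\le\sqrt{r'c'}/400$. Then $\mathcal N\subseteq\mathcal N_0\in\mathcal G$.

On $\mathcal N_0$, the map $F_0$ is a contraction, and its fixed point $(\bm x^*,\bm y^*)$, extended by zeros, is $\mathcal G$-measurable. Since $1-\phi(u)\le2|u|$,
\begin{align}
\label{eq:mass}
\sum_{i\in I}(1-x^*_i)\le8\gamma r+\frac{2\sqrt{r'}}{c'}\op{E_{I_0\times J_0}}\sqrt{c'}\le8\gamma r+\frac{r'}{200}\le\frac r{100}.
\end{align}
In particular, $\sum_ix^*_i\ge3r'/4$.

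Take $j\in J'\setminus J$. The positions $(i,j)$ with $i\in I_0$ lie in the cross of $R$. Given $\mathcal G$, the variables $E_{ij}+1$ at these positions are independent, and each ranges over an interval of length at most $8/\delta$. Their conditional means are
\begin{align*}
\frac4\delta W^{(2)}_{ij}\big(S_{ij}(\bar X_{ij}+\delta)-U^1_{ij}\big)\le0.
\end{align*}
By Hoeffding's inequality, $\sum_ix^*_i(E_{ij}+1)\le r'/4$ except with conditional probability $\exp(-\delta^2r'/512)$. In that case $\sum_ix^*_iE_{ij}/r'\le-1/2$, so the $j$th column coordinate of $F(\bm x^*,\bm y^*)$ is zero. The same holds for the rows in $I'\setminus I$.

Outside these exceptional events, $(\bm x^*,\bm y^*)$ is thus a fixed point of $F$ itself. On $\mathcal N$, the $m$th iterate is within $2^{-m}$ of it, so $\|\bm x-\bm x^*\|_1\le r'2^{-m}\le\delta r/100$. With (\ref{eq:mass}), this gives
\begin{align}
\label{eq:weights}
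\sum_{i\in I}(1-x_i)\le\frac r{50},\qquad\sum_{i\notin I}x_i\le\frac{\delta r}{100},
\end{align}
and the analogous bounds for $\bm y$.

\paragraph{Classification.}
Now condition instead on $\mathcal F$ and the data in fold 2. This determines $(\bm x,\bm y)$ and leaves the entries of fold 3 independent with their original laws. Suppose that (\ref{eq:weights}) holds and $R$ is balanced. For $j\in J$, the conditional mean of $\sum_ix_iW^{(3)}_{ij}X_{ij}$ is at least
\begin{align*}
\delta\Big(\frac r5-\frac r{50}\Big)-\frac{\delta r}{100}\ge\frac{\delta r}6.
\end{align*}
For $j\notin J$ it is at most $-\delta r/6$. The sum has at most $r'$ nonzero terms, so by Hoeffding's inequality column $j$ is misclassified with conditional probability at most $\exp(-\delta^2r^2/(72r'))$. Rows are treated in the same way.

If no row or column is misclassified, the candidate is $R$. Adding the exceptional probabilities of the last two steps, we obtain the bound $2m\exp(-\delta^2\min\{r,c\}/600)\le m^{-12}$. \qed

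\section{Proof of Lemma \ref{lm:prune}}
\label{ap:prune}

Condition on the folds and on the data in folds 1--3. This fixes the candidates, of which there are at most $m^4$. Each set in (\ref{eq:conflict}) lies in the first member of the pair and in the cross of the second. Hence a $\delta$-elevated submatrix can be marked only if a sum of at least $t$ independent entries, with means all at least $\delta$ or all at most $-\delta$, fails to have the sign of its mean. A given submatrix takes part in at most $4m^4$ such comparisons. By Hoeffding's inequality, it is marked with conditional probability at most $4m^4e^{-t\delta^2/2}\le m^{-12}$.

For the first assertion, work on $\mathcal N$. Suppose that distinct outputs $I\times J$ and $\tilde I\times\tilde J$ share a row $i$; the case of a shared column is symmetric. Neither is marked, so for both orders of the pair, each set in (\ref{eq:conflict}) has fewer than $t$ entries in fold 4. By (\ref{eq:large}), all four sides have length at least $10t$.

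By balance, $\{i\}\times J$ has at least $|J|/5$ entries in fold 4. Fewer than $t\le|J|/10$ of them have their column outside $\tilde J$, so $|J\cap\tilde J|\ge|J|/10$. In particular, the two outputs share a column, and the same reasoning gives $|I\cap\tilde I|\ge|I|/10$.

If $|J\setminus\tilde J|\ge|J|/10$, then $\Omega=(I\cap\tilde I)\times(J\setminus\tilde J)$ has at least $|I||J|/100$ entries. By the bound on $W^{(4)}-1/4$ and by (\ref{eq:large}), the number of them in fold 4 is at least
\begin{align*}
|\Omega|/4-\Lambda\sqrt{|\Omega|}\ge|\Omega|/8\ge t^2/8\ge t,
\end{align*}
which is impossible. Thus $|J\setminus\tilde J|<|J|/10$. By balance, any row in $I\setminus\tilde I$ would now have at least $|J|/10\ge t$ entries of fold 4 in the columns $J\cap\tilde J$, which is again impossible. Hence $I\subseteq\tilde I$. Exchanging the two outputs, and exchanging rows with columns, gives $I=\tilde I$ and $J=\tilde J$. This contradicts their being distinct. \qed

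\end{appendices}

\end{document}
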